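# The complexity of separating lifted flow cover inequalities for mixed knapsack problems with GUB constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the semi-continuous knapsack problem with generalized upper bound (GUB) constraints and non-negative integer data, and the generalized flow cover inequalities lifted by the procedure of Angulo, Espinoza and Palma. Covers with no continuous part are admitted. The unlifted inequalities can be separated in pseudo-polynomial time, and so can the whole convex hull. We ask whether the same holds for the lifted inequalities. We show that it does when the weight ranges of only a bounded number of GUBs overlap, a case that includes 0–1 knapsacks and single node flow sets without inflows. In general, separation is strongly $\mathcal{NP}$-complete. This is already so with two binary variables per GUB, or with one semi-continuous variable per GUB. Moreover, there are instances with $n$ pairs of variables and capacity $O(n^3)$ whose lifted closure has extension complexity $2^{\Omega(\sqrt n)}$, although their convex hull has a polynomial-size formulation.

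**Keywords** Knapsack problem · Sequence-independent lifting · Generalized upper bounds · Separation · Extended formulations

**Mathematics Subject Classification** 90C11 · 90C57 · 90C60

## 1 Introduction

A generating unit with a piecewise linear cost is either off or runs in one of several intervals. Several such units under a common capacity give a semi-continuous knapsack problem with GUB constraints. Angulo, Espinoza and Palma [1] showed how to lift generalized flow cover inequalities for this problem with a superadditive function that takes the GUBs into account.

Their separation routine first chooses a seed inequality and then lifts it. They observe that the first step is $\mathcal{NP}$-hard, and they find that lifting contributes substantially to the resulting bound. It would therefore be better to choose the cover that is most violated *after* lifting. There are two reasons to expect a dynamic program for this task. The seed inequalities are weaker than the lifted ones and can be separated in pseudo-polynomial time. The convex hull is stronger and can also be separated in pseudo-polynomial time.

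In this paper we ask whether the lifted inequalities can be separated in pseudo-polynomial time, and we identify what the answer depends on. Each GUB offers a range of weights to the cover. If only a bounded number of these ranges overlap, we give a pseudo-polynomial separation algorithm and a pseudo-polynomial extended formulation of the closure. Without this restriction, two weights per GUB make separation strongly $\mathcal{NP}$-complete and can make every extended formulation superpolynomial. Thus, on instances where the mixed-integer problem is solvable in polynomial time, it can be $\mathcal{NP}$-hard to optimize over the relaxation that these cuts define.

Section 2 defines the inequalities and reviews related work. Section 3 gives the algorithm. Section 4 proves the hardness results and the bound on extended formulations. Section 5 lists some remaining questions.

## 2 Definitions and basic results

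In this section we fix the notation, recall the inequalities of [1], and record the two pseudo-polynomial results mentioned above.

### 2.1 The problem

Let the sets $M_g$, $g\in G$, partition $M$, and consider

$$X_G=\Big\{(x,y)\in\{0,1\}^M\times[0,1]^M:\ \sum_{k\in M}(a_kx_k+m_ky_k)\le b,\quad y\le x,\quad x(M_g)\le 1\ \ \forall g\in G\Big\}.$$

Throughout, the data are non-negative integers and $e_k:=a_k+m_k\le b$. We write $P$ for the linear relaxation, $n=|M|$, $N=\max_g|M_g|$ and $t^+=\max\{t,0\}$.

We call $k\in M$ a *piece*. Its *load* at a point of $P$ is $z_k=a_k+m_ky_k/x_k\in[a_k,e_k]$, with $z_k=a_k$ if $x_k=0$. For an affine function $\varphi$, the term $x_k\varphi(z_k)$ is linear in $(x_k,y_k)$.

An *option* of GUB $g$ is a piece $k\in M_g$ together with a positive endpoint of $[a_k,e_k]$. That endpoint is the *level* of the option. The *range* of a GUB is the interval between its smallest and largest levels. The *overlap* $\omega$ is the largest number of ranges of positive length that have a common point. For 0–1 knapsacks ($N=1$, $m=0$) and single node flow sets without inflows ($N=1$, $a=0$) we have $\omega=0$.

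### 2.2 Literature review

Generalized flow cover inequalities are due to Van Roy and Wolsey [16]. Gu et al. [6,7] developed their sequence-independent lifting, building on Wolsey [17], and [1] extended it to $X_G$.

For 0–1 knapsacks, Klabjan et al. [11] proved that separating cover inequalities is $\mathcal{NP}$-hard, and Gu et al. [5] treated sequentially lifted covers. Del Pia et al. [3] settled extended cover, $(1,k)$-configuration and weight inequalities. On the positive side, Boyd [2] gave a pseudo-polynomial method for the whole knapsack polytope, and Kaparis and Letchford [9] gave exact algorithms for several particular classes. Work on sequence-independent lifting [1,6,12,14] selects the cover first and lifts it afterwards.

For the superadditively lifted family we know of no earlier exact pseudo-polynomial algorithm, even without GUBs, and of no earlier hardness result that holds for small weights.

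### 2.3 Lifted generalized flow cover inequalities

A *cover* selects at most one option in each GUB. Let $\xi_g$ be the selected level, with $\xi_g=0$ if there is none. We require $\Gamma:=\sum_g\xi_g-b>0$. A level is *large* if it exceeds $\Gamma$. Put

$$\gamma_g=\min\{\xi_g,\Gamma\},\qquad R=\sum_g\gamma_g-\Gamma .$$

Fix $g$, and let $\eta_1\ge\dots\ge\eta_q$ be the large levels selected in the *other* GUBs. The *corners* of $g$ are $c_0=\xi_g-\Gamma$ and $c_i=c_{i-1}+\eta_i$ for $1\le i\le q$. We also set $c_{q+1}=\infty$. Define

$$F_g(z)=\gamma_g-\Gamma+\sum_{i=0}^q\rho_i(z),\qquad \rho_i(z)=\begin{cases}\min\{(z-c_i)^+,\Gamma\}&i<q,\\ (z-c_q)^+&i=q.\end{cases}\tag{1}$$

This is $\Gamma$ times the function $\tilde f$ of [1, Eq. (9)], evaluated at the unit vector of $g$. It has slopes 0 and 1, and $F_g(0)=0$. The *lifted inequalities* of the cover are

$$\sum_{k\in M}x_k\varphi_k(z_k)\le R,\tag{2}$$

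where, for $k\in M_g$:

- if $k$ is selected at $a_k$, then $\varphi_k\equiv\gamma_g$;
- if $k$ is selected at $e_k>a_k$, then $\varphi_k(z)=\gamma_g+z-e_k$;
- otherwise, $\varphi_k$ is any affine function with $\varphi_k\le F_g$ on $[a_k,e_k]$.

Taking $\varphi_k=0$ in the third case gives the *seed* inequality. In all three cases $\varphi_k\le F_g$ on $[a_k,e_k]$.

If no level is large, then $F_g(z)=z$ and $R=b$, so (2) holds on $P$. We may therefore ignore such covers and assume $\Gamma<b$.

The definition in [1] also asks that some piece with $m_k>0$ be selected at its upper endpoint. We drop this condition, which is not needed for validity and leaves no inequality at all when $m=0$. Remark 1 explains which results hold with it.

Let $\mathcal L$ be the set of points of $P$ that satisfy all inequalities (2). The *separation problem* asks whether a given rational point of $P$ lies outside $\mathcal L$.

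The next lemma is the validity result of [1], in the form that we need.

**Lemma 1** *If $t_g\ge0$ for all $g$ and $\sum_gt_g\le b$, then $\sum_gF_g(t_g)\le R$.*

*Proof* See the Appendix. □

For a given cover, the best coefficients are read from a lower envelope, as in [1, Algorithm 1]. We need to know that this envelope passes through every corner.

**Lemma 2** *Let $k\in M_g$, and let $I_k$ interpolate $F_g$ linearly at $a_k$, $e_k$ and the corners between them. Then $I_k$ is the largest convex function below $F_g$ on $[a_k,e_k]$.*

*Proof* The corners divide the line into cells. On each cell $F_g$ is concave, so $I_k\le F_g$. The chord slopes of the successive cells are

$$0<\Gamma/\eta_1\le\dots\le\Gamma/\eta_q<1.$$

By concavity, cutting the first cell at $a_k$ can only lower its chord slope, and cutting the last cell at $e_k$ can only raise it. Hence $I_k$ is convex. It agrees with $F_g$ at its nodes, so it is the largest such function. □

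Thus the best term of an unselected piece is $x_kI_k(z_k)$. In particular, $\mathcal L$ is a polytope whose inequalities have polynomial encoding length, and the separation problem is in $\mathcal{NP}$.

**Proposition 1** *The seed inequalities can be separated in $O(nb^2)$ arithmetic operations, and $\operatorname{conv}(X_G)$ has an extended formulation of size $O(nb^2)$.*

*Proof* Both claims follow from standard dynamic programming; see the Appendix. □

## 3 Exact separation for bounded overlap

In this section we choose the cover and its lifting together. The coefficient of a piece may depend on the whole cover. However, Lemma 2 splits it into terms that each depend on two consecutive corners.

For an integer $c\in[a_k,e_k]$, let

$$v_{k,c}=x_k(z_k-c)^+=\big((a_k-c)x_k+m_ky_k\big)^+ .$$

By (1), $x_kI_k(z_k)=(\gamma_g-\Gamma)x_k+\sum_iB_k(c_i,c_{i+1})$, where

$$B_k(c_i,c_{i+1})=\rho_i(a_k)\,x_k+\frac{\rho_i(\beta)-\rho_i(\alpha)}{\beta-\alpha}\,(v_{k,\alpha}-v_{k,\beta}).\tag{3}$$

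Here $[\alpha,\beta]=[a_k,e_k]\cap[c_i,c_{i+1}]$, and the second term is omitted if this intersection has no interior. Given $\Gamma$, expression (3) depends on the cover only through $c_i$ and $c_{i+1}$.

**Theorem 1** *Let $A=(4N+2)^{\omega+1}n^2b^2$. A violated inequality (2), if there is one, can be found in $O(nA)$ arithmetic operations. Moreover, $\mathcal L$ has an extended formulation with $O(A)$ inequalities.*

*Proof* List all options by non-increasing level, keeping together the options of a GUB that have equal levels. At a gap of the list, call a GUB *open* if it has options on both sides. The ranges of the open GUBs all contain the level that precedes the gap, and at most one of them is a single point. Hence at most $\omega+1$ GUBs are open.

We enumerate the following data:

- the value of $\Gamma$;
- the first selected option $o$ in the list, whose level $L$ must be large;
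- the choice made in each other GUB that is open just after $o$.

There are $O((2N+1)^{\omega+1}nb)$ possibilities. Call a GUB *fixed* if it has an option at or before $o$, and *free* otherwise. The enumerated data determine the choice in every fixed GUB.

The violation of the best lifted inequality is $\Gamma$ plus one contribution for each GUB $g$, namely the terms of its pieces minus $\gamma_g$. We examine the two kinds of GUB.

**Case 1** Let $g$ be free. Its pieces lie in $[0,L]$. We have $c_1=\xi_g+L-\Gamma\ge L-\Gamma$, and all later corners exceed $L$. So on $[0,L]$ the function $F_g$ is the same as if $L$ were the only other large level. The contribution of $g$ depends only on $\Gamma$, $L$ and the choice in $g$.

**Case 2** Let $g$ be fixed. Scan the list from $o$, and let $\sigma$ be the sum of the levels selected so far. Selecting a large level $\eta$ in another GUB creates a cell $[c,c+\eta]$ of $F_g$, where

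$$c=\begin{cases}\sigma-\Gamma&\text{if the option selected in }g\text{ has been passed},\\ \sigma+\xi_g-\Gamma&\text{otherwise.}\end{cases}$$

Once the large options are exhausted, the same formula gives the last corner. Each term (3) is therefore known at the moment its cell is created.

Now form an acyclic graph. A node records a gap of the list, a value $\sigma\le b+\Gamma$, and the set of open free GUBs already used. An arc skips or selects the next option, respecting the enumerated choices and using each GUB at most once. Paths from the initial node to the end of the list with $\sigma=b+\Gamma$ correspond to the covers that agree with the enumerated data. We assign lengths as follows.

- The initial arc carries $\Gamma$ and all terms of the fixed GUBs other than (3). It also carries the contribution that each free GUB has when it is unused.
- An arc that selects an option of a free GUB carries the resulting change in that GUB's contribution.
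- An arc that selects a large option carries the terms (3) of the cells that it creates in the fixed GUBs.
- The arcs that process the last large option of the list also carry the terms (3) of the unbounded cells.

The length of a path is the violation of the best inequality for its cover. The graphs have $O(A)$ arcs in total, and each length takes $O(n)$ operations to evaluate. Longest path computations prove the first claim.

For the second claim, put $v_{k,a_k}=m_ky_k$ and $v_{k,e_k}=0$. For $a_k<c<e_k$, regard $v_{k,c}$ as a variable subject to

$$v_{k,c}\ge0,\qquad v_{k,c}\ge(a_k-c)x_k+m_ky_k .$$

Arc lengths are now affine in $(x,y,v)$. Along a complete path, the total coefficient of such a variable is either zero or the increase in the slope of $I_k$ at $c$. By Lemma 2 it is non-negative. Hence a point of $P$ lies in $\mathcal L$ if and only if some $v$ makes every complete path length non-positive. As in Martin [13], node potentials express this condition with one inequality per arc. □

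For fixed $\omega$ the bound is polynomial in $n$ and $b$. We show next that neither the dependence on $b$ nor the exponential dependence on $\omega$ is an artifact of the method.

## 4 Hardness of separation

The main difficulty in a reduction is to control all covers at once, including non-minimal ones. We build a point of $\operatorname{conv}(X_G)$ at which only a few kinds of lifted inequality are tight, and then perturb it slightly.

### 4.1 Forcing the shape of the cover

An *item* is a GUB with a single piece and $m_k=0$, and $a_k$ is its *weight*. We always give items their largest coefficient $F_g(a_k)$, which is an integer in $[0,b]$. This loses nothing in separation, since $x\ge0$.

Let $\Lambda_i$ be the sum of the $i$ largest selected levels, with $\Lambda_0=0$, and suppose that $q$ selected levels are large. All GUBs that the cover does not meet have the same function $F$. It equals $i\Gamma$ on $[\Lambda_i,\Lambda_{i+1}-\Gamma]$ for $0\le i<q$, and has slope one elsewhere. In particular,

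$$F(z)\ge i\Gamma\iff z\ge\Lambda_i\qquad(1\le i\le q).\tag{4}$$

**Lemma 3** *Let $r\ge3$, and suppose that all levels are at least $W>0$. Suppose also that there are $2r$ items of weight $s$, called unit items, where*

$$s<\tfrac32W,\qquad (r-1)s+\tfrac12W\le b<rs .$$

*Let $p^1$ be the point with value $(r-1)/(2r)$ on each unit item and zero elsewhere. If (2) is tight at $p^1$, then the cover has exactly $r$ levels, all of them large and at most $s$. Furthermore, $R=(r-1)\Gamma$ and every unit item has coefficient $\Gamma$.*

*Proof* Any $r-1$ unit items form a feasible solution, and $p^1$ is the average of these solutions. So all of them are tight, and every unit item has coefficient $R/(r-1)$. This number is positive because a cover has at least two levels.

Since $(r-1)s<b$, tightness implies that some level is large. Thus the levels sum to $b+\Gamma<2b<2rs$, and some unit item is not selected. Take a tight solution containing it, and raise its load by $W/2$. Lemma 1 gives $F(s+W/2)=F(s)>0$.

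It follows that $[s,s+W/2]\subseteq[\Lambda_i,\Lambda_{i+1}-\Gamma]$ for some $i\ge1$. As $s<2W$, we have $i=1$. Hence $F(s)=\Gamma$ and all selected levels are at most $s$. The length of this flat part is at most $s-\Gamma$, so $\Gamma\le s-W/2<W$. Therefore all selected levels are large. Finally, $R=(r-1)\Gamma$ shows that there are $r$ of them. □

This lemma already gives ordinary hardness without GUBs.

**Proposition 2** *The separation problem is $\mathcal{NP}$-complete for 0–1 knapsacks.*

*Proof* See the Appendix. □

### 4.2 Encoding exact cover

An instance of Exact Cover consists of a non-empty set $V$ and a family $\mathcal S$ of non-empty subsets whose union is $V$. We must decide whether some subfamily partitions $V$. This problem is $\mathcal{NP}$-complete [10]. Put

$$I=\sum_{S\in\mathcal S}|S|,\qquad K=\max_{S\in\mathcal S}|S|,\qquad r=2I+|\mathcal S|+2,$$

$$J=|V|+2|\mathcal S|+2,\qquad D=JK,\qquad W=8rD .$$

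Consider the *nodes* $\theta_j=W+jK$ for $0\le j\le J$. Going upwards from $\theta_2$, assign one node $\theta_v$ to each $v\in V$. Then assign two consecutive nodes $\theta_S$ and $\theta_S+K$ to each $S\in\mathcal S$. The nodes $\theta_0$, $\theta_1$ and $\theta_J$ remain unassigned.

There are $r$ *core* GUBs, with lower level $l_g$ and upper level $h_g$ as follows.

| Core GUB | One for each | $l_g$ | $h_g$ |
|---|---|---|---|
| incidence | pair $v\in S$ | $\theta_v$ | $\theta_S+1$ |
| companion | pair $v\in S$ | $\theta_1$ | $\theta_S$ |
| switch | set $S$ | $\theta_S$ | $\theta_S+\lvert S\rvert$ |
| bottom | (a single item) | $\theta_0$ | $\theta_0$ |
| top | (a single item) | $\theta_J$ | $\theta_J$ |

We realize the GUBs with two levels in either of two ways.

- **Variant A.** The GUB has two pieces with $m_k=0$, of weights $l_g$ and $h_g$.
- **Variant B.** The GUB has the single piece $[l_g,h_g]$.

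Let $\tau_1,\dots,\tau_r$ be the following list of numbers:

- $\theta_0$, $\theta_J$ and each $\theta_v$, once;
- $\theta_1$, repeated $I-|V|$ times;
- for each $S$, the number $\theta_S$ once and the number $\theta_S+1$ repeated $|S|$ times.

Define

$$b=\sum_i\tau_i-1,\qquad H_j=\sum_i(\tau_i-\theta_j)^+,\qquad T_i=\min_{0\le j\le J}\{H_j+i\theta_j\}.$$

Note that $iW\le T_i\le i(W+D)$. To complete the instance, add $2r$ unit items of weight $s=W+2D+1$, and one *probe* item of weight $T_i$ for each $2\le i\le r-1$.

Since $rW-1\le b<r(W+D)$, the hypotheses of Lemma 3 hold. Since $J\le r$, we have $n=\Theta(r)$ and $b=O(Kr^3)$.

A choice of one level $\xi_g$ in each core GUB is *admissible* if

$$\sum_g\xi_g=b+1\qquad\text{and}\qquad\sum_g(\xi_g-\theta_j)^+\le H_j\quad(0\le j\le J).\tag{5}$$

It is *exact* if, in addition, all the inequalities in (5) are equations.

**Lemma 4** *In an exact choice, the incidence GUBs of each set $S$ are either all at their lower level or all at their upper level. The sets of the first kind partition $V$. Every partition of $V$ by members of $\mathcal S$ arises in this way.*

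*Proof* We have

$$(z-\theta_{j-1})^+-2(z-\theta_j)^++(z-\theta_{j+1})^+=(K-|z-\theta_j|)^+ .$$

So for $0<j<J$, the function on the right has the same sum over an exact $\xi$ as over $\tau$.

At the node $\theta_v$, this says that exactly one incidence GUB selects $\theta_v$. At the node $\theta_S+K$, it says that $\mu_S+\delta_S|S|=|S|$. Here $\mu_S$ counts the incidence GUBs of $S$ at their upper level, and $\delta_S\in\{0,1\}$ indicates that the switch is at its upper level. Hence $\mu_S\in\{0,|S|\}$, which proves the first two claims.

Conversely, take a partition. For a set $S$ in it, put the incidence GUBs at their lower levels, and the companions and the switch at their upper levels. For every other set, do the opposite. Then each $\theta_v$ is selected once, and $\theta_1$ is selected $I-|V|$ times. Each interval $[\theta_S,\theta_S+K]$ receives $|S|+1$ levels with the same sum as in $\tau$. Every function $(z-\theta_j)^+$ is affine on that interval, so the choice is exact. □

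For $2\le i\le r-1$, let $p^i$ have value 1 on the probe of weight $T_i$, value $(r-1-i)/(2r)$ on each unit item, and zero elsewhere. Since $T_i\le is$, it is an average of feasible solutions of weight at most $(r-1)s$. Let $p$ be the average of $p^1,\dots,p^{r-1}$.

**Lemma 5** *An inequality (2) is tight at $p$ if and only if its cover is an admissible choice.*

*Proof* Suppose that (2) is tight at $p$. It is then tight at every $p^i$, and Lemma 3 applies. The probes weigh at least $2W>s$, so none is selected. Tightness at $p^i$ gives $F(T_i)=i\Gamma$. By (4),

$$\Lambda_i\le T_i\qquad(2\le i\le r-1).\tag{6}$$

In particular $\Lambda_2\le2(W+D)<s+W$, so no unit item is selected. The $r$ levels must therefore come from the $r$ core GUBs. The largest is $\theta_J$ and the smallest is $\theta_0$. Consequently,

$$b<\Lambda_r=\Lambda_{r-1}+\theta_0\le H_0+r\theta_0=b+1 ,$$

and so $\Lambda_r=b+1$.

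Now use the classical identity from the theory of majorization,

$$\sum_g(\xi_g-\theta_j)^+=\max_{0\le i\le r}\{\Lambda_i-i\theta_j\}.\tag{7}$$

The terms with $2\le i\le r-1$ are at most $H_j$ by (6). So are the terms with $i=0,1,r$, because for these indices $\Lambda_i$ is the sum of the $i$ largest entries of $\tau$. This proves (5).

Conversely, an admissible choice has $\Gamma=1$, $R=r-1$ and $F(s)=1$. By (5) and (7) it satisfies (6), and then (4) gives $F(T_i)\ge i$. So the left-hand side of (2) is at least $R$ at every $p^i$. Equality follows from validity. □

We now perturb $p$. Let $u\ge0$ be a vector indexed by the GUBs with two levels, let $\beta\in\mathbb Q$, and put

$$\varepsilon=\frac1{4r^2b\,(\|u\|_1+|\beta|+1)} .$$

Obtain $p(u,\beta)$ from $p$ as follows. Subtract $\varepsilon\beta$ from one fixed unit item. In each GUB $g$ with two levels, set $x_k=\varepsilon u_g$ on one piece $k$. In Variant A this is the lower piece, with $y_k=0$. In Variant B it is the only piece, with load $h_g-1$.

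For a choice $\xi$, let $u(\xi)$ be the sum of $u_g$ over the GUBs at their lower level.

**Lemma 6** *The point $p(u,\beta)$ lies in $P$. It satisfies every inequality (2) whose cover is not admissible. For an admissible cover $\xi$, the best inequality has slack $\varepsilon(\beta-u(\xi))$ at this point.*

*Proof* At $p$, the knapsack constraint has slack at least $W/2$, and the unit items have values in $[1/(2r),1/2]$. The perturbation is too small to violate any constraint of $P$.

Suppose that the cover is not admissible. By Lemma 5 the slack of (2) at $p$ is positive. It is a multiple of $1/(2r(r-1))$, because $R$ and the coefficients of items are integers. Since $\varphi_k(z)\le z\le b$, the perturbation raises the left-hand side by less than $1/(4r^2)$. So (2) still holds.

For an admissible cover, the slack at $p$ is zero, $\Gamma=1$, and unit items have coefficient 1. If $g$ selects $l_g$, its perturbed piece has $\varphi_k\equiv1$. If $g$ selects $h_g$, the best value of $\varphi_k(z_k)$ is $F_g(l_g)=0$ in Variant A, and its value is $1+(h_g-1)-h_g=0$ in Variant B. This gives the stated slack. □

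It remains to distinguish the exact choices by a non-negative vector $u$. Put

$$\psi(z)=\sum_{j=0}^J\min\{z,\theta_j\},\qquad w_g=\psi(h_g)-\psi(l_g)\ge0,\qquad\Theta=\sum_{g\text{ core}}\psi(h_g)-\sum_i\psi(\tau_i).$$

An admissible $\xi$ has the same sum as $\tau$. Since $\min\{z,\theta\}=z-(z-\theta)^+$, we obtain

$$w(\xi)=\Theta-\sum_{j=0}^J\Big(H_j-\sum_g(\xi_g-\theta_j)^+\Big).\tag{8}$$

Thus $w(\xi)=\Theta$ for exact choices, and $w(\xi)\le\Theta-1$ for all other admissible choices.

### 4.3 Consequences for separation and for the closure

**Theorem 2** *The separation problem is strongly $\mathcal{NP}$-complete in each of the following cases:*

- *(A) $m=0$ and $|M_g|\le2$ for all $g$;*
- *(B) $|M_g|=1$ for all $g$.*

*In either case, under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(n)}$ times a polynomial in $b$ and the input length.*

*Proof* By Lemma 6 and (8), the point $p(w,\Theta-\frac12)$ lies outside $\mathcal L$ if and only if an exact choice exists. By Lemma 4, this happens if and only if the Exact Cover instance has a solution. All numbers involved, including the numerators and denominators of the point, are polynomial in $r$.

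For the last claim, recall the textbook reduction from 3-SAT. Its elements are the variables, the clauses and the occurrences of literals. Its sets consist of a variable with all occurrences of one of its two literals, of a clause with one of its occurrences, or of a single occurrence. Then $I$, and hence $n$, is linear in the size of the formula. The claim follows from the sparsification lemma [8]. □

Since $\omega\le n$, the dependence $2^{O(\omega)}$ that Theorem 1 gives for $N\le2$ is optimal under that hypothesis.

**Corollary 1** *In cases (A) and (B), linear optimization over $\mathcal L$ is $\mathcal{NP}$-hard under Turing reductions, even if $b=O(n^4)$. On the same instances, linear optimization over $X_G$ takes polynomial time.*

*Proof* For polytopes whose inequalities have polynomial encoding length, a polynomial optimization algorithm gives a polynomial separation algorithm [4]. Apply this to the instances of Theorem 2, where $K\le r$. The second claim follows from Proposition 1. □

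The next result needs no complexity assumption. The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in an extended formulation of $Q$. We use two known facts.

- By Yannakakis' theorem [18], $\operatorname{xc}(Q)$ is the non-negative rank of a slack matrix of $Q$. Any matrix of slacks of valid inequalities at points of $Q$ has non-negative rank at most $\operatorname{xc}(Q)+1$.
- Rothvoss [15] proved that the perfect matching polytope of the complete graph on an even number $d$ of vertices has extension complexity $2^{\Omega(d)}$.

**Theorem 3** *In each of cases (A) and (B), there are instances with arbitrarily large $n$ and $b=O(n^3)$ for which $\operatorname{xc}(\mathcal L)=2^{\Omega(\sqrt n)}$, while $\operatorname{xc}(\operatorname{conv}(X_G))=O(n^7)$.*

*Proof* Let $V$ and $\mathcal S$ be the vertices and edges of the complete graph on an even number $d$ of vertices. Then $K=2$, $n=\Theta(d^2)$ and $b=O(n^3)$. Proposition 1 gives the upper bound.

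Mark one incidence GUB of each edge. For an odd set $U\subseteq V$, let $E(U)$ be the set of edges inside $U$, and let $\chi^U$ indicate their marked GUBs. Consider the point

$$p^U=p\Big(d^2w+\chi^U,\ \ d^2\Theta+\frac{|U|-1}2\Big).$$

Since $\|\chi^U\|_1<d^2$, Lemma 6 and (8) show that $p^U$ satisfies the inequalities of all covers other than the exact choices. By Lemma 4, an exact choice describes a perfect matching $\mathcal M$. Its best inequality can be taken to be the same for all $U$, and its slack at $p^U$ is

$$\varepsilon_U\Big(\frac{|U|-1}2-|\mathcal M\cap E(U)|\Big)\ge0,\tag{9}$$

where $\varepsilon_U>0$ depends only on $U$. Hence $p^U\in\mathcal L$.

Every perfect matching occurs. So, up to the factors $\varepsilon_U$, the numbers (9) form the slack matrix of the odd set inequalities of the perfect matching polytope. The non-negativity constraints of that polytope add only $\binom d2$ rows. The matrix (9) therefore has non-negative rank $2^{\Omega(d)}$, and $\operatorname{xc}(\mathcal L)=2^{\Omega(d)}$. □

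**Remark 1** The proofs of Theorems 2 and 3 only require the family to contain the best inequalities of the exact choices. These covers have $\Gamma=1$, so both lower bounds persist if we use minimal covers only. In Variant B, an exact choice selects some piece with $m_k>0$ at its upper endpoint. Hence the results for case (B) also hold under the original definition in [1]. Theorem 1 holds under that definition as well, after adding one bit to each node.

## 5 Final comments

We have shown that the flow cover inequalities lifted as in [1] can be separated in pseudo-polynomial time when the overlap is bounded, and that two levels per GUB make the general problem strongly $\mathcal{NP}$-complete. For a given cover, the lifting itself is easy. The hardness arises because the lifting function depends on partial sums of the *sorted* levels, while a GUB ties together options that are far apart in that order. For small integer weights and large overlap, exact separation over $\operatorname{conv}(X_G)$ thus gives cuts that are at least as strong, with a better worst-case running time.

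Our algorithm has not been tested computationally, and we leave the following questions open.

- Can the running time in Theorem 1 be reduced enough to be practical for single node flow sets?
- Does Theorem 1 extend to flow sets with inflow arcs?
- Is there a polynomial-time approximation scheme for optimizing over $\mathcal L$ when the overlap is unbounded?

## Appendix: Extended proofs

### Proof of Lemma 1

Call a GUB large if its selected level is large, and let $\ell$ be the number of large GUBs. Let $n_g$ count the corners of $g$ that are at most $t_g$, where $c_0$ is not counted if $g$ is not large.

**Case 1** $\sum_gn_g\le\ell-1$. By (1), $F_g(t_g)\le n_g\Gamma$ if $g$ is large, and $F_g(t_g)\le\xi_g+n_g\Gamma$ otherwise. The sum is at most

$$(\ell-1)\Gamma+\sum_{g\text{ not large}}\xi_g=R .$$

**Case 2** $\sum_gn_g\ge\ell$. Partition the large GUBs into sets $S_g$ with $|S_g|\le n_g$, first assigning to itself every large $g$ with $n_g\ge1$.

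The quantity $t_g-F_g(t_g)$ is the total length of the flat parts of $F_g$ in $[0,t_g]$. At least $n_g$ of these parts are complete. The first has length $\xi_g-\Gamma$ if $g$ is large, and the others have lengths $\eta_1-\Gamma\ge\eta_2-\Gamma\ge\cdots$. Hence

$$t_g-F_g(t_g)\ge\sum_{h\in S_g}(\xi_h-\Gamma).$$

Summing over $g$ gives $\sum_gF_g(t_g)\le b-\sum_{h\text{ large}}(\xi_h-\Gamma)=R$. □

### Proof of Proposition 1

For fixed $\Gamma<b$, the violation of a seed inequality is a sum of terms that each depend on the choice in one GUB. A dynamic program maximizes it subject to $\sum_g\xi_g=b+\Gamma$ in $O(nb)$ operations.

For fixed binary $x$, a vertex of the polytope of feasible $y$ has at most one fractional coordinate. If it has one, the knapsack constraint is tight. So every vertex of $\operatorname{conv}(X_G)$ has integer loads. Build a layered graph whose nodes record a GUB and the capacity used so far. Its arcs either skip the GUB or choose a piece and an integer load, with $y_k\in\{0,1\}$ when $m_k=0$. The graph has $O(nb^2)$ arcs, and $\operatorname{conv}(X_G)$ is a linear image of its path polytope. □

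### Proof of Proposition 2

Let $d_1,\dots,d_t$ be non-negative integers with sum $\Sigma$, and let $1\le B\le\Sigma$ and $r\ge3$. It is $\mathcal{NP}$-complete to decide whether exactly $r-1$ of these numbers sum to $B$. Put

$$W=12r\Sigma,\qquad s=W+3\Sigma,\qquad b=rW+3\Sigma+B-1 .$$

Take items of weights $W+d_i$, together with $2r$ unit items of weight $s$ and a probe of weight $T=2W+4\Sigma$. The hypotheses of Lemma 3 hold. Let $p^2$ have value 1 on the probe and $(r-3)/(2r)$ on each unit item. It lies in $\operatorname{conv}(X_G)$. Put $p=(p^1+p^2)/2$.

By Lemma 3 and (4), a cover that is tight at $p$ has $r$ levels, all at most $s$, and satisfies $\Lambda_2\le T$. So it contains at most one unit item. It contains at least one, because $rW+\Sigma<b$. It therefore consists of a unit item and a set $C$ of $r-1$ other items, with

$$\Gamma=d(C)-B+1\in[1,\Sigma].$$

Conversely, every such cover is tight at $p$. The items $i\notin C$ have coefficient zero, since $W+d_i\le s-\Gamma$.

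Add $\varepsilon(\Sigma-d_i)$ to item $i$ for each $i$, and subtract $\varepsilon\beta$ from one unit item, where

$$\beta=(r-1)\Sigma-B-\tfrac12,\qquad\varepsilon=\frac1{8rb\,(t\Sigma+|\beta|+1)} .$$

The new point lies in $P$. A positive slack at $p$ is at least $1/(4r)$, so only covers that are tight at $p$ can be violated. Their violation is $\varepsilon\Gamma\,(B+\frac12-d(C))$. Since $d(C)\ge B$, this is positive if and only if $d(C)=B$. □
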